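\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathds 1}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathcal X}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Risk}{\mathcal R}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{The effective sample size of rebalanced forests: $np$ against $np^2$}}
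\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much rebalancing gains when the conditional probability of a class of frequency $p$ is estimated, in relative error, from $n$ observations. The design is arbitrary apart from ties. The log-odds have bounded $q$-variation, which covers H\"older functions, and the probability may range from order $p$ to order one. We prove that the bagged 1-Nearest Neighbor (1-NN) rule, trained on balanced subsamples and corrected by the odds formula, is minimax rate-optimal, with effective sample size $np$. Both rebalancing and aggregation are needed. The effective sample size of the best subsampling forest with label-independent trees, and of the best linear smoother, is only $np^2$. No monotone recalibration recovers more than a logarithmic factor. For the best method trained on a single balanced under-sample it is again $np^2$. The gap already appears in a logistic model, where the rebalanced estimator is consistent with polylogarithmically many minority observations, while Breiman's fully grown forest needs about $\sqrt n$ of them at any subsample size.
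\end{abstract}

\section{Introduction}

Let $Y\in\{0,1\}$ indicate a rare event and let $X$ be a vector of covariates. Risk scores for a disease, a fraud or a failure are estimates of
\[
\mu(\x):=\P(Y=1\mid X=\x).
\]
When $p:=\P(Y=1)$ is small, $\mu$ often spans several orders of magnitude, and a useful estimate must be accurate in relative terms throughout this range.

A standard recipe trains each member of an ensemble on a balanced subsample \citep{chen,wallace} and restores the class frequencies by the odds formula \citep{elkan}. Its value is disputed. Empirical work suggests that a recalibrated or re-thresholded model, trained on the original data, does just as well \citep{goorbergh}. On the theoretical side, \citet{chatterji} showed that a single under-sample is already minimax for classification under label shift. \citet{hang} obtained the same rate for under-sampled and under-bagged $k$-NN classifiers with a uniform design. \citet{aghbalou} showed that plain $k$-NN learns with effective sample size $np$, up to logarithms, when $\mu/p$ is uniformly Lipschitz and the design density is bounded above and below. See also \citet{xia}.

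\citet{mayala} studied the recipe for Infinite Random Forests (IRFs) whose trees do not use the labels. They introduced the Importance Sampling (IS) bagged 1-NN estimator, which applies the odds formula to an average of 1-NN votes over balanced subsamples. From a comparison of asymptotic variances at fixed $p$, they suggested that it may converge faster than its subsampling counterpart as $p\to0$. \citet{mayala2} pursued this comparison for centered forests. The underlying question is whether rebalancing brings a statistical gain that neither tuning nor recalibration can provide, and how large it is.

We answer this question. Assume that the log-odds have $q$-variation at most $V$. An $L$-Lipschitz function on $[0,1]^d$, $d\ge2$, qualifies with $q=d$ and $V\asymp L^d$. Put
\begin{equation}\label{eq:r}
r(t):=\min\bigl\{1,(V/t)^{1/(q+2)}\bigr\}.
\end{equation}
If $V$ is large enough to let $\mu$ range from $p$ to order one, and $np\ge16\log n$, the worst-case relative errors are as follows.
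\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Best of all estimators & $\asymp r(np)$\\
IS bagged 1-NN estimator & $\asymp r(np)$\\
Best estimator that reads $np$ random majority points & $\asymp r(np^2)$\\
Best subsampling IRF, or best linear smoother & $\asymp r(np^2)$\\
The same, after any monotone recalibration & $\gtrsim r(np^2)/\log^2(1/p)$\\
\hline
\end{tabular}
\end{center}
Rebalancing combined with aggregation thus multiplies the effective sample size by the imbalance ratio $1/p$. The gain does not come from a smaller pointwise variance; in fact the variance formula of \citet{mayala} needs a correction (Remark~\ref{rem:var}). It comes from the neighborhoods. In a balanced subsample they shrink where the minority class is dense, so the ensemble adapts its resolution to $\mu$ although no tree looks at the labels.

The closest upper bounds are those of \citet{biau} for the bagged 1-NN rule without imbalance, and of \citet{lindinghan} for nearest neighbor estimates of a density ratio, whose constants depend on upper and lower bounds on the densities. Unbounded ratios have been treated with neural networks by \citet{xu}, and by \citet{liu}, who transform back a kernel estimate of a bounded relative ratio. Our bound needs no density and no truncation, and its constant depends only on $d$ and $q$. The difficulty is that the odds formula amplifies errors by a factor as large as $1/p$. It is classical that linear smoothers can fail to adapt spatially \citep{donoho}. On our classes they are optimal when $p\asymp1$, so the gap is due to imbalance alone. To our knowledge, the lower bound under arbitrary data-dependent recalibration is also new.

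Section~\ref{sec:problem} presents the problem and the models, and Section~\ref{sec:frame} the estimators and hypotheses. The results in the table are stated in Section~\ref{sec:minimax}. Section~\ref{sec:logistic} treats a logistic model, in which the comparison extends to the forests of \citet{breiman}. Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\medskip
\noindent\textbf{Notation and shortcuts.} We write $\|\cdot\|$ for the Euclidean norm and $\logit z=\log(z/(1-z))$. The constants $c,C>0$ depend at most on $d$ and $q$, and may change from line to line.

\section{The problem and the models}\label{sec:problem}

\subsection{Problem statement}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The covariate lies in a Borel set $\X\subset\R^d$, and $0<\mu<1$ on $\X$. Let $P_X$ be the law of $X$, let $P_y$ be its law given $Y=y$, and let $n_y$ be the number of observations of class $y$.

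\begin{dfn}[Relative risk]
The loss and the risk of an estimator $\hmu$ are
\[
\ell(\hmu):=\int\Bigl|\frac{\hmu}{\mu}-1\Bigr|\,dP_1=\frac1{\P(Y=1)}\int|\hmu-\mu|\,dP_X,\qquad \Risk(\hmu):=\E[\ell(\hmu)].
\]
\end{dfn}

This is the mean relative error on a new minority instance. The estimator $\hmu=0$ has risk one. The loss controls all cost-sensitive decisions at once: for every $\tau$, the excess risk $\int|\mu-\tau|\,|\1\{\hmu>\tau\}-\1\{\mu>\tau\}|\,dP_X$ is at most $p\,\ell(\hmu)$.

\subsection{The models}

The original model is described by $P_X$ and the log-odds $\eta:=\logit\mu$. The biased model keeps $P_0$ and $P_1$, and gives class $1$ the frequency $p^*$. By Bayes' formula its regression function $\mu^*$ satisfies
\begin{equation}\label{eq:odds}
\logit\mu^*=\eta+\logit p^*-\logit p.
\end{equation}
The increments of $\eta$ are therefore the same at every level of imbalance. Our regularity assumption involves only these increments.

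\section{Framework and hypotheses}\label{sec:frame}

\subsection{Subsampling forests}

A subsampling IRF averages trees built on all subsamples of size $s$. Each tree predicts the mean label of the leaf containing $\x$, and its partition does not use the labels. With the 1-NN rule as base learner we obtain the subsampling bagged 1-NN estimator $\hmu^s_{NN}$. These estimators belong to the following class, as do $k$-NN, kernel, local polynomial and kernel ridge estimators.

\begin{dfn}[Linear smoothers and recalibration]
A \emph{linear smoother} is an estimator $S(\x)=\sum_{i=1}^nw_i(\x)Y_i$ whose real weights depend only on $\x$, on $X_1,\dots,X_n$ and on independent randomness. A \emph{recalibrated linear smoother} is an estimator $\varphi(S(\x))$, where $\varphi$ is a nondecreasing function that may depend arbitrarily on the whole sample, and even on the true law.
\end{dfn}

The second class includes isotonic regression on the score and class-weighted $k$-NN.

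\subsection{Under-sampling and importance sampling}

Fix integers $s_0,s_1$, and put $s=s_0+s_1$ and $p^*=s_1/s$. An under-sample consists of $s_y$ observations drawn without replacement from class $y$, for $y=0,1$. Let $U_B(\x)$ be the average label of the nearest neighbor of $\x$ over $B$ independently drawn under-samples, and $U_\infty(\x)$ the average over all of them.

\begin{dfn}[IS bagged 1-NN; \citealp{mayala}]
For $1\le B\le\infty$,
\[
\hmu^{IS}_B(\x):=g(U_B(\x)),\qquad g(z):=\frac{\kappa z}{\kappa z+1-z},\qquad \kappa:=\frac{s_0n_1}{s_1n_0}.
\]
We set $\hmu_B^{IS}=0$ if $n_0<s_0$ or $n_1<s_1$.
\end{dfn}

\subsection{Hypotheses}

For $\x\in\X$ and $t>0$, let
\[
\Ball(\x,t):=\{\z\in\X:\|\z-\x\|\le t\},\qquad \omega(\x,t):=\sup_{\z\in\Ball(\x,t)}|\eta(\z)-\eta(\x)|.
\]
Fix $q>1$ and $V\ge1$.
\begin{itemize}
\item[\bf(D)] \textbf{Distance condition:} For every $\x\in\X$, the law of $\|X-\x\|$ has no atom.
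\item[\bf(V)] \textbf{Variation condition:} $\sum_l\omega(\x_l,t_l)^q\le V$ whenever the sets $\Ball(\x_l,t_l)$ are pairwise disjoint.
\end{itemize}
Condition \textbf{(V)} is a form of Wiener's $q$-variation; for $q=d$ see \citet{maly}. It is invariant under dilations and does not restrict the design on $\X$. If $\X\subset[0,1]^d$ and $\eta$ is $\alpha$-H\"older with constant $L\ge1$, where $\alpha<d$, it holds with $q=d/\alpha$ and $V=CL^q$. Indeed, we may assume $t_l\le\sqrt d$. The Euclidean balls of radii $t_l/2$ are then disjoint, so that $\sum_lt_l^d\le C$.

We denote by $\mathcal P(p,q,V)$ the class of laws that satisfy \textbf{(D)} and \textbf{(V)} on some set $\X$ and have $p\le\P(Y=1)\le2p$. The lower bounds use one more condition.
\begin{itemize}
\item[\bf(S)] \textbf{Spread condition:} $p\le1/8$ and $V\ge C_q\log^q(1/p)$, where $C_q$ is a sufficiently large constant.
\end{itemize}
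Under \textbf{(V)} the range of $\eta$ has length at most $V^{1/q}$. Up to the constant, \textbf{(S)} thus only says that $\mu$ is allowed to be of order $p$ in one place and of order one in another. In the terminology of \citet{fithian}, marginal and conditional imbalance may coexist.

\section{Minimax properties of IRFs}\label{sec:minimax}

\subsection{The importance sampling case}

Our first result is a finite-sample bound for every degree of rebalancing $p\le p^*\le1/2$.

\begin{thm}\label{th:upper}
Assume \textbf{(D)} and \textbf{(V)}, with $p=\P(Y=1)\le1/4$ and $np\ge16\log n$. If $\max(V,4)\le s_1\le s_0\le s_1/p$, $s\le np/8$ and $1/p\le B\le\infty$, then
\[
\Risk(\hmu_B^{IS})\le C\left\{\Bigl(\frac V{s_1}\Bigr)^{1/q}+\sqrt{\frac s{np}}+\frac1{\sqrt{pB}}\right\}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

Since $s=s_1/p^*$, balancing the first two terms gives the rate $r(npp^*)$. The effective sample size $npp^*$ grows from $np^2$ to order $np$ as the subsamples become balanced. We record the balanced case, with a budget of $m$ majority points.

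\begin{cor}\label{cor:upper}
Let $p\le1/8$, $np\ge16\log n$ and $CV/p\le m\le n$, with $C$ large. Take $s_0=s_1=\lceil V^{2/(q+2)}(mp)^{q/(q+2)}\rceil$ and $B\ge\lfloor m/s_0\rfloor$. Then
\[
\sup_{\mathcal P(p,q,V)}\Risk(\hmu_B^{IS})\le C\,r(mp).
\]
In particular, $m=n$ gives the rate $r(np)$.
\end{cor}
\begin{proof}The hypotheses of Theorem~\ref{th:upper} hold, and each of its terms is $O(r(mp))$.\end{proof}

When $mp<CV$, the rate $r(mp)$ is of order one and is attained by $\hmu=0$.

\subsection{The under-sampling case}

We say that an estimator \emph{reads $m$ majority points} if it uses only the labels, the minority covariates, and the covariates of a set $\mathbb S$ of majority observations. The set $\mathbb S$ must be chosen from the labels and independent randomness, with $\E|\mathbb S|\le m$ when $\P(Y=1)=p$.

\begin{thm}\label{th:budget}
Under \textbf{(S)}, every estimator $\hmu$ that reads $m$ majority points satisfies
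\[
\sup_{\mathcal P(p,q,V)}\Risk(\hmu)\ge c\,r(mp).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:budget}.\end{proof}

Corollary~\ref{cor:upper} is therefore sharp for every budget. Taking $m=n$ shows that the IS bagged 1-NN estimator is minimax rate-optimal among all estimators. Taking $m=np$ shows that no method trained on a single balanced under-sample beats $r(np^2)$. A forest of $B$ trees reads at most $Bs_0$ majority points, so an order of $n/s_0$ trees is necessary and sufficient for the optimal rate when $np/V$ is large.

\subsection{The subsampling case}

We now show that rebalancing can be replaced neither by a better choice of label-independent trees nor by post-processing their average.

\begin{thm}\label{th:linear}
Assume \textbf{(S)}.
\begin{enumerate}
\item[$i)$] Every linear smoother $S$, and in particular every subsampling IRF, satisfies
\[
\sup_{\mathcal P(p,q,V)}\Risk(S)\ge c\,r(np^2).
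\]
\item[$ii)$] Every recalibrated linear smoother satisfies
\[
\sup_{\mathcal P(p,q,V)}\Risk(\varphi\circ S)\ge \frac{c\,r(np^2)}{\log^2(1/p)}.
\]
\end{enumerate}
Both bounds hold even if $X$ is known to be uniform on a given segment.
\end{thm}
\begin{proof}See Appendices~\ref{app:linear} and~\ref{app:link}.\end{proof}

The laws used for $ii)$ all have a single peak with the same scales. Only its position and small perturbations are unknown, so knowing the scales in advance does not help. The next proposition shows that $i)$ is sharp, and that $ii)$ is sharp up to the logarithm.

\begin{prp}\label{prp:sub}
Assume \textbf{(D)} and \textbf{(V)}, and let $V/p\le s\le n$. Then
\[
\Risk(\hmu_{NN}^s)\le C\left\{\Bigl(\frac V{sp}\Bigr)^{1/q}+\sqrt{\frac s{np}}\right\}.
\]
If $np^2\ge V$, the choice $s=\lceil p^{-1}V^{2/(q+2)}(np^2)^{q/(q+2)}\rceil$ gives the rate $r(np^2)$.
\end{prp}
\begin{proof}See Appendix~\ref{app:sub}.\end{proof}

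\section{Fully grown forests in a logistic model}\label{sec:logistic}

\subsection{Main result}

The gap is not confined to worst-case laws. Consider the following model.
\begin{itemize}
\item[\bf(L)] \textbf{Logistic model:} $P_1$ is uniform on $\X=[0,1]^d$ and $\eta(\x)=-Lx_1$. As $n\to\infty$,
\[
L\to\infty,\qquad \frac{np}{L^{\max(d,2)}}\to\infty,\qquad\frac{\log(np)}{L}\to\nu\in[0,1).
\]
\end{itemize}
Here $X$ has density $p(1+e^{Lx_1})$ and $e^{-L}\le p\le Le^{-L}$. The expected number of minority observations is $np=n^{\nu/(1+\nu)+o(1)}$, so $\nu<1$ means that it is polynomially smaller than $\sqrt n$.

\begin{dfn}[Deep base learner]
Fix an integer $k\ge0$. A $[0,1]$-valued base learner is \emph{deep} if it predicts $0$ at $\x$ unless the subsample has a minority point $X_i$ such that the axis-parallel box spanned by $\x$ and $X_i$ contains at most $k$ majority points of the subsample, counted with multiplicity.
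\end{dfn}

This is a version of the potential nearest neighbor property of \citet{linjeon}. It holds for the 1-NN rule. It also holds for every axis-parallel tree whose leaves are pure or contain at most $k$ points, whatever the splitting criterion, the class weights and the number of candidate features. The splits may now use the labels.

\begin{thm}\label{th:logistic}
Assume \textbf{(L)}.
\begin{enumerate}
\item[$i)$] With $q=\max(d,2)$, $V=CL^q$ and $m=n$ in Corollary~\ref{cor:upper},
\[
\Risk(\hmu_\infty^{IS})\le C\bigl(L^q/(np)\bigr)^{1/(q+2)}\longrightarrow0.
\]
\item[$ii)$] Let $\hmu$ be an infinite forest of deep base learners, built on subsamples of size $s\le n$ drawn with or without replacement. Then $\liminf\Risk(\hmu)\ge1-\nu$.
\item[$iii)$] Let $\hmu$ be an infinite forest of deep base learners, built on under-samples with $0<p^*\le p^\lambda$ for some $\lambda\in(\nu,1]$, and corrected by $g$. Then $\liminf\Risk(\hmu)\ge\lambda-\nu$.
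\end{enumerate}
In $ii)$ and $iii)$, the subsample sizes and the base learner may be selected from the data.
\end{thm}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

For $np\asymp L^{q+1}$ there are only polylogarithmically many minority observations. The IS bagged 1-NN estimator is then consistent, while Breiman's fully grown forest, however tuned, is asymptotically no better than predicting zero. Part $iii)$ shows that the effective sample size $npp^*$ gives the correct consistency threshold, on the scale of exponents, under partial rebalancing.

\subsection{Discussion of theoretical results}

\begin{rem}[The pointwise variance]\label{rem:var}
At fixed $p$, \citet{mayala} show that $\sqrt{2n/s}\,(U_\infty-\mu^*)$ is asymptotically normal with variance
\[
\mu^*(1-\mu^*)\Bigl\{\frac{(1-p^*)\mu^*}{1-p}+\frac{p^*(1-\mu^*)}p\Bigr\}.
\]
The derivative of the limiting odds map at $\mu^*$ is $\mu(1-\mu)/\{\mu^*(1-\mu^*)\}$. By the delta method, the asymptotic variance of the IS estimator is
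\[
\mu(1-\mu)\rho,\qquad \rho:=\frac{p^*\mu}{p}+\frac{(1-p^*)(1-\mu)}{1-p}.
\]
This differs from their expression of order $p^3$, whose derivation evaluates the derivative at $\mu$. The correct value corresponds to plain subsampling with subsample size $s\rho(\x)$. At a single point, rebalancing is thus a change of tuning. The gain in Section~\ref{sec:minimax} arises because this change varies with $\x$ through the unknown $\mu(\x)$.
\end{rem}

\begin{rem}[Dimension one]
For $d=1$, a tree grown to purity with splits at midpoints coincides with the 1-NN rule. Theorem~\ref{th:upper} then applies to the balanced random forest of \citet{chen}, run on smaller subsamples drawn without replacement and corrected by $g$. Theorem~\ref{th:linear} applies to Breiman's fully grown forest.
\end{rem}

\section{Conclusion and perspectives}\label{sec:concl}

Balanced subsampling, aggregation and the odds formula together turn the 1-NN rule into a minimax rate-optimal estimator of a rare-event probability. Without rebalancing, or with a single under-sample, a factor $p$ of the effective sample size is lost.

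Our results concern relative error, and the tuning in Corollary~\ref{cor:upper} uses $q$ and $V$. Theorem~\ref{th:linear} does not cover methods that choose a local resolution from the labels, such as pruned trees, and these may not need rebalancing. We leave open the exact logarithmic factor under recalibration, and whether balanced forests of CART trees satisfy Theorem~\ref{th:upper} when $d\ge2$.

\appendix

\section{Proofs of the upper bounds of Section~\ref{sec:minimax}}\label{app:A}

Put $\Lambda_y=s_yP_y$ and $\Lambda=\Lambda_0+\Lambda_1$, so that $d\Lambda_1=\mu^*d\Lambda$. By \eqref{eq:odds}, the increments of $\log\mu^*$ and of $\log(1-\mu^*)$ are bounded in absolute value by those of $\eta$. By \textbf{(D)}, there is a smallest $t_\x>0$ for which $\Ball_\x:=\Ball(\x,t_\x)$ has $\Lambda$-mass one. Define
\[
\delta(\x):=\sup_{t>0}\frac{\omega(\x,t)}{\max\{1,\Lambda(\Ball(\x,t))\}^{1/q}},\qquad \beta(\x):=\Lambda_0(\Ball_\x)\in(0,1].
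\]
These functions are universally measurable.

\subsection{Preliminary results}

We use Besicovitch's theorem \citep[Section~1.5]{evans}. From any family of nondegenerate closed balls of $\R^d$ with bounded radii, one can extract $N_d$ countable subfamilies, each made of disjoint balls, which together cover all the centers. Unbounded radii are handled by discarding the centers whose radius exceeds a threshold, and letting the threshold grow. The use of such covering arguments in distribution-free regression is classical \citep{devroye}.

\begin{lem}\label{lem:cover}
Under \textbf{(D)} and \textbf{(V)},
\[
i)\quad \Lambda(\delta>y)\le N_dVy^{-q}\ \text{ for all }y>0,\qquad\qquad ii)\quad\int_{\{\delta>1\}}\frac{d\Lambda_0}{\beta}\le CV.
\]
\end{lem}

\begin{proof}
$i)$ Each $\x$ with $\delta(\x)>y$ is the center of a ball with $\Lambda(\Ball(\x,t))\le y^{-q}\omega(\x,t)^q$. Apply Besicovitch's theorem, and then \textbf{(V)} to each subfamily.

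$ii)$ Write $\omega_\x=\omega(\x,t_\x)\le V^{1/q}$. Since $\beta(\x)$ is the $\Lambda$-average of $1-\mu^*$ on $\Ball_\x$,
\begin{equation}\label{eq:beta}
|\log\beta(\x)-\log(1-\mu^*(\z))|\le2\omega_\x,\qquad\z\in\Ball_\x.
\end{equation}
Taking $\z=\x$, the points with $\omega_\x\le1$ contribute at most $e^2\Lambda(\delta>1)\le CV$. The other points belong to the sets
\[
A_{y,m}=\{\x: y<\omega_\x\le2y,\ e^{-m-1}<\beta(\x)\le e^{-m}\},\qquad y=1,2,4,\dots,\quad m=0,1,2,\dots
\]
Cover $A_{y,m}$ by families $\mathcal F_{y,m,l}$, $l\le N_d$, each made of disjoint balls $\Ball_\x$ with $\x\in A_{y,m}$. These balls have $\Lambda_0$-mass at most $e^{-m}$, so $A_{y,m}$ contributes at most $e\sum_l|\mathcal F_{y,m,l}|$.

If a ball of $\mathcal F_{y,m,l}$ and a ball of $\mathcal F_{y,m',l}$ share a point of $\X$, then \eqref{eq:beta} gives $|m-m'|\le8y+1<10y$. Hence, for fixed $y$ and $l$, the union of the families over a residue class of $m$ modulo $10y$ consists of disjoint sets. By \textbf{(V)} it has at most $Vy^{-q}$ members. The total contribution is at most $10eN_dV\sum_yy^{1-q}\le CV$, since $q>1$.
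\end{proof}

From now on we work under the hypotheses of Theorem~\ref{th:upper}, conditionally on the labels, and on the event $\Omega=\{np/2\le n_1\le2np\}$. The two classes are then independent samples from $P_0$ and $P_1$. With $c_y=s_y/n_y$ we have
\[
c_1\le\frac{2s_1}{np}\le\frac18,\qquad c_0\le\frac{2s_0}n,\qquad \frac p2\le\kappa=\frac{c_0}{c_1}\le\frac{4ps_0}{s_1}\le4.
\]
Put $\Delta(z)=\kappa z+1-z$. For $z,z'\in[0,1]$ one checks that
\begin{gather}
\tfrac15(\kappa+1-z)\le\Delta(z)\le\kappa+1-z,\qquad g(z)-g(z')=\frac{\kappa(z-z')}{\Delta(z)\Delta(z')},\label{eq:g1}\\
\kappa\sqrt{z(1-z)}\le\sqrt{\kappa g(z)}\,\Delta(z),\qquad \frac\kappa{\Delta(z)}=g(z)+\kappa(1-g(z))\le g(z)+\kappa.\label{eq:g2}
\end{gather}
Fix $\x\in\X$, and write $U=U_\infty(\x)$, $a=\E U$ and $b=1-a$. As $b$ may be of order $p$, we need relative bounds.

\begin{lem}\label{lem:moments}
If $\delta(\x)\le1$, then
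\[
|\logit a-\logit\mu^*(\x)|\le C\bigl(\delta(\x)+1/s_1\bigr),\qquad b\le C\beta(\x),\qquad\Var U\le Cc_1ab\,\Delta(a).
\]
\end{lem}

\begin{proof}
For $\z\in\X$, let $F_y=P_y(\Ball(\x,\|\z-\x\|))$, $u=s_0F_0+s_1F_1$ and $H=(1-F_0)^{s_0-1}(1-F_1)^{s_1-1}$. By \textbf{(D)}, the image of $\Lambda$ under $\z\mapsto u$ is Lebesgue measure on $[0,s]$. Integrating over the position of the nearest neighbor gives
\[
a=\int H(1-F_0)\,\mu^*\,d\Lambda,\qquad b=\int H(1-F_1)(1-\mu^*)\,d\Lambda.
\]
We have $H\le e^{-u/2}$ and $F_y\le u/s_1$, and $H(1-F_y)\ge e^{-2}$ when $u\le1$. The ratios $\mu^*(\z)/\mu^*(\x)$ and $(1-\mu^*(\z))/(1-\mu^*(\x))$ have logarithms bounded in absolute value by $\delta(\x)\max(1,u)^{1/q}$. Since $q>1$, both $a/\mu^*(\x)$ and $b/(1-\mu^*(\x))$ lie within $C(\delta(\x)+1/s_1)$ of $\int H\,d\Lambda\le2$. Both are also at least $e^{-3}$. This proves the first claim. The second follows from $\beta(\x)\ge e^{-1}(1-\mu^*(\x))$.

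Let $T_y$ be the distance from $\x$ to the class-$y$ part of an under-sample. Then $U$ is a two-sample U-statistic, and its kernel has the orthogonal decomposition
\[
\1\{T_1<T_0\}=a+h_1(T_1)+h_0(T_0)+h_{01}(T_0,T_1),
\]
where $h_{01}$ is centered in each argument. The variance of a one-sample U-statistic of degree $s_y$ on $n_y$ points is at most $c_y$ times that of its kernel \citep{hoeffding48}. Applying this in each sample in turn,
\[
\Var U\le c_1\E h_1^2+c_0\E h_0^2+c_0c_1ab.
\]
Let $G$ be the distribution function of $T_0$. Then $\E h_1^2=\Var G(T_1)\le\E(1-G(T_1))^2\le a$. Moreover $G(t)\le\Lambda_0(\Ball(\x,t))$, so that
\begin{align*}
\E h_1^2\le\E G(T_1)^2&=2\E[G(T_0)\1\{T_0<T_1\}]\\
&\le2(1-\mu^*(\x))^2\int_0^\infty u\,e^{2\max(1,u)^{1/q}-u/2}\,du\le Cb^2.
\end{align*}
As $\max(a,b)\ge1/2$, these two bounds give $\E h_1^2\le Cab^2$. Symmetrically, $\E h_0^2\le Ca^2b$. Finally $c_0c_1\le c_1b+c_0a=c_1\Delta(a)$, and the third claim follows.
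\end{proof}

We will use twice the following bound for a binomial variable $Z$:
\begin{equation}\label{eq:bin}
\E(Z+1)^{-2}\le2\,\E\frac1{(Z+1)(Z+2)}\le\frac2{(\E Z)^2}.
\end{equation}

\begin{lem}\label{lem:inverse}
For every $\x\in\X$ there is an event $E$ such that
\[
\P(E^c)\le e^{-n_1/8},\qquad \E[\Delta(U)^{-2}\1_E]\le C(\kappa+\beta(\x))^{-2}.
\]
\end{lem}

\begin{proof}
Let $Z_y$ be the number of class-$y$ observations in $\Ball_\x$. These are independent binomial variables, with $\E Z_0=\beta(\x)/c_0$ and $\E Z_1\le1/c_1\le n_1/4$. By Hoeffding's inequality, $E=\{Z_1\le n_1/2\}$ satisfies the first bound.

An under-sample misses all the class-$y$ points of $\Ball_\x$ with probability
\[
\pi_y=\prod_{i=0}^{Z_y-1}\Bigl(1-\frac{s_y}{n_y-i}\Bigr)_+.
\]
Hence $1-\pi_0\ge1-e^{-c_0Z_0}\ge\frac12\min(1,c_0Z_0)$, and on $E$ we have $\pi_1\ge(1-2c_1)^{Z_1}\ge e^{-4c_1Z_1}$. Since $1-U\ge\pi_1(1-\pi_0)$ and $\kappa\ge c_0$, \eqref{eq:g1} gives
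\[
\Delta(U)\ge\tfrac1{10}\,e^{-4c_1Z_1}\min\{1,c_0(Z_0+1)\}\qquad\text{on }E.
\]
Now $\E e^{8c_1Z_1}\le\exp\{(e^{8c_1}-1)/c_1\}\le C$. By independence and \eqref{eq:bin}, $\E[\Delta(U)^{-2}\1_E]\le C\beta(\x)^{-2}$. We conclude by noting that $\Delta(U)\ge\kappa/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We begin with $B=\infty$.

\emph{Points with $\delta(\x)\le1$.} Here $\Delta(a)\le\kappa+b\le C(\kappa+\beta(\x))$. By the Cauchy--Schwarz inequality, Lemmas~\ref{lem:moments} and~\ref{lem:inverse}, and \eqref{eq:g1}--\eqref{eq:g2},
\[
\E\bigl[|g(U)-g(a)|\1_E\bigr]\le\frac{C\kappa\sqrt{c_1ab\,\Delta(a)}}{\Delta(a)^2}\le C\sqrt{g(a)\bigl(c_1g(a)+c_0\bigr)}.
\]
Put $\zeta=\logit(n_1/n)-\logit p$. On $\Omega$ we have $|\zeta|\le C|n_1/(np)-1|\le C$. By \eqref{eq:odds}, $\logit g(\mu^*)=\eta+\zeta$. Lemma~\ref{lem:moments} therefore gives $g(a)\le C\mu(\x)$ and
\[
|g(a)-\mu(\x)|\le C\mu(\x)\bigl(\delta(\x)+1/s_1+|\zeta|\bigr).
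\]
Since $P_1\le\Lambda/s_1$, Lemma~\ref{lem:cover}~$i)$ yields
\begin{equation}\label{eq:intdelta}
\int\min(\delta,1)\,dP_1\le\int_0^1\min\Bigl(1,\frac{N_dV}{s_1y^q}\Bigr)dy\le C\Bigl(\frac V{s_1}\Bigr)^{1/q}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\frac1p\int\sqrt{\mu(c_1\mu+c_0)}\,dP_X\le\sqrt{\frac{c_1p+c_0}p}\le\sqrt{\frac{2s}{np}}.
\]
So these points contribute at most $C\{(V/s_1)^{1/q}+\sqrt{s/(np)}+|\zeta|\}+e^{-n_1/8}/p$ to the conditional risk.

\emph{Points with $\delta(\x)>1$.} By Lemma~\ref{lem:inverse}, $\E g(U)\le C\kappa/\beta(\x)+e^{-n_1/8}$. We use $|g(U)-\mu|\le g(U)+\mu$, together with $P_X\le pP_1+P_0$ and $\kappa/p\le4s_0/s_1$. By Lemma~\ref{lem:cover}, the contribution is at most
\[
2P_1(\delta>1)+\frac C{s_1}\int_{\{\delta>1\}}\frac{d\Lambda_0}\beta+\frac{e^{-n_1/8}}p\le\frac{CV}{s_1}+\frac{e^{-n_1/8}}p.
\]

\emph{Averaging over the labels.} We have $\E[|\zeta|\1_\Omega]\le C(np)^{-1/2}$. The loss never exceeds $1/p$, and $\P(\Omega^c)\le2e^{-np/8}$. As $np\ge16\log n$, the exponential terms add up to at most $C/(np)$. This proves the theorem for $B=\infty$. In particular, $\E\int\hmu_\infty^{IS}\,dP_X\le Cp$.

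\emph{Finite $B$.} Given the data, $Z=B(1-U_B)$ is binomial with mean $B(1-U)$. On $\Omega$ we have $\kappa\ge1/(2B)$, so $\Delta(U_B)\ge(Z+1)/(10B)$. Also $\Delta(U_B)\ge\kappa/5$. By \eqref{eq:bin}, the conditional mean of $\Delta(U_B)^{-2}$ is at most $C\Delta(U)^{-2}$. By \eqref{eq:g1}--\eqref{eq:g2}, that of $|g(U_B)-g(U)|$ is then at most
\[
\frac{C\kappa\sqrt{U(1-U)}}{\sqrt B\,\Delta(U)^2}\le\frac{C\sqrt{g(U)}\,(g(U)+\kappa)}{\sqrt{\kappa B}}\le\frac{C(g(U)+p)}{\sqrt{pB}}.
\]
The last step uses $p/2\le\kappa\le4$ and $\sqrt{p\,g(U)}\le g(U)+p$. Integrating and dividing by $p$ adds $C/\sqrt{pB}$ to the risk. \qed

\subsection{Proof of Proposition~\ref{prp:sub}}\label{app:sub}

Define $\delta$ with $\Lambda=sP_X$. The proof of Lemma~\ref{lem:cover}~$i)$ is unchanged, and \eqref{eq:intdelta} holds with $sp$ in place of $s_1$. With $u=\Lambda(\Ball(\x,\|\z-\x\|))$, the mean of the estimator is
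\[
\bar\mu(\x)=\int(1-u/s)^{s-1}\mu(\z)\,\Lambda(d\z).
\]
The kernel integrates to one, and is at most $e^{-u/2}$ because $s\ge2$. Hence $|\bar\mu-\mu|\le C\delta\mu$ on $\{\delta\le1\}$. The complement has $P_X$-measure at most $N_dV/s$. It follows that $\ell(\bar\mu)\le C(V/(sp))^{1/q}$ and $\int\bar\mu\,dP_X\le Cp$. By Hoeffding's variance bound, $\Var\hmu^s_{NN}(\x)\le s\bar\mu(\x)/n$. The fluctuations therefore add at most $p^{-1}\sqrt{Csp/n}$ to the risk. \qed

\section{Proofs of the lower bounds of Section~\ref{sec:minimax}}\label{app:B}

In all the constructions, $X$ has a density on an interval, which we identify with a segment of $\R^d$. Thus \textbf{(D)} holds and the balls are intervals. The regression functions are right-continuous step functions. To check \textbf{(V)}, note that disjoint intervals on which such a function is not constant contain distinct jump points.

Let $\gamma>0$ be a small constant depending only on $q$. Given $t>0$, put $\theta=c\,r(t)$ and $M_0=\gamma V\theta^{-q}$. If $c$ is small enough in terms of $\gamma$ and $q$, then $M_0\ge4V$, and by \eqref{eq:r} every $M\in[M_0/2,M_0]$ satisfies
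\begin{equation}\label{eq:cal}
\theta\le\gamma,\qquad M\theta^q\le\gamma V,\qquad t\theta^2\le\gamma M.
\end{equation}

\subsection{Proof of Theorem~\ref{th:budget}}\label{app:budget}

Take $t=mp$ and an integer $M$ in \eqref{eq:cal}. Let $\P(Y=1)=p$, and let $P_1$ be uniform on $[0,2)$. Cut $[0,1)$ into $M$ equal cells. For $\sigma\in\{-1,1\}^M$, let $P_0$ have density $p(1+\theta\sigma_l)$ on the first half of cell $l$, density $p(1-\theta\sigma_l)$ on its second half, and density $1-p$ on $[1,2)$. The sum in \textbf{(V)} is at most $C(M\theta^q+\log^q(1/p))\le V$.

Changing $\sigma_l$ changes $\mu$ by at least $c\theta$ on cell $l$, whose $P_1$-mass is $1/(2M)$. It does not change the joint law of the labels, of $\mathbb S$ and of the minority covariates. The Kullback--Leibler divergence between the two laws of the available data is thus at most $m$ times the $\chi^2$-divergence between the two versions of $P_0$. This is at most $8mp\theta^2/M\le8\gamma$, so the total variation distance is at most $1/2$. The two expected values of $\int_{\text{cell }l}|\hmu-\mu|\,dP_1$ therefore add up to at least $c\theta/(4M)$. Since $\ell(\hmu)\ge\int|\hmu-\mu|\,dP_1$, it remains to sum over $l$ and average over $\sigma$, as in Assouad's lemma. \qed

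\subsection{Proof of Theorem~\ref{th:linear} \texorpdfstring{$i)$}{i)}}\label{app:linear}

Take $t=np^2$ and an integer $M$ in \eqref{eq:cal}. Put $J=\lfloor\log_2(1/p)\rfloor\ge3$, so that $p\le2^{-J}<2p$. Let $X$ be uniform on $[0,1)$, and cut each dyadic interval of length $2^{-J}$ into $M$ equal cells. Draw one of these dyadic intervals, $I$, uniformly. Set $\mu=p$ outside $I$, and $\mu=(1+\theta\sigma_l)/4$ on the cells of $I$, where the $\sigma_l\in\{0,1\}$ are independent fair bits. Then $p\le\P(Y=1)\le2p$, and the sum in \textbf{(V)} is at most $M(2\theta)^q+2\log^q(1/p)\le V$.

Fix $x$, and condition on the covariates and the weights. Let $Q$ be the set of indices of the observations in the cell of $x$. Put $N=|Q|$ and $W=\sum_{i\in Q}|w_i(x)|$.

Suppose that $W\le1/2$. When $x\in I$, switching the bit of its cell changes the bias of $S(x)$ by at least $\theta/8$. As $\P(x\in I)\ge p$, we get $\E|S(x)-\mu(x)|\ge p\theta/16$.

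Suppose that $W>1/2$. When $x\notin I$, the labels indexed by $Q$ are Bernoulli$(p)$ and independent of the others. Let $\chi_i$ be the difference between $Y_i$ and an independent copy. By symmetry, exchangeability and Jensen's inequality,
\[
\E\bigl[|S(x)-\mu(x)|\bigm|x\notin I\bigr]\ge\frac12\E\Bigl|\sum_{i\in Q}|w_i(x)|\chi_i\Bigr|\ge\frac W{2N}\E\Bigl|\sum_{i\in Q}\chi_i\Bigr|.
\]
The last sum has variance $v\ge Np$ and fourth moment at most $v+3v^2$. By H\"older's inequality, its absolute mean is at least $\frac12\min(v,\sqrt v)$. As $\P(x\notin I)\ge1/2$, we again get $\E|S(x)-\mu(x)|\ge p\theta/16$, provided that $Np\theta^2\le1$.

The last condition holds with probability at least $1/2$, because $\E[Np\theta^2]\le2np^2\theta^2/M\le2\gamma$. Integrating over $x$, the average risk is at least $\theta/64$. \qed

\subsection{Proof of Theorem~\ref{th:linear} \texorpdfstring{$ii)$}{ii)}}\label{app:link}

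A monotone recalibration cannot repair a pair of points that the score ranks in the wrong order. We show that one set of weights cannot rank correctly at all levels of $\mu$.

We use the following inequality of \citet{esseen}. There is a universal $C_E\ge1$ such that, for independent variables $\chi_i$ with independent copies $\chi_i'$, and for every $t>0$,
\begin{equation}\label{eq:esseen}
\sup_z\P\Bigl(z\le\sum_i\chi_i\le z+t\Bigr)\le C_E\Bigl(\sum_i\E\min\{(\chi_i-\chi_i')^2/t^2,1\}\Bigr)^{-1/2}.
\end{equation}
Put $K=16C_E^2$ and assume $\gamma\le1/(16K)$. Let $J$ be as above. In \eqref{eq:cal} take $t=np^2$ and $M=J2^k$ with an integer $k\ge1$. This is possible because $M_0\ge4V\ge4J$. Put $\varepsilon=\theta/(16J)$ and $a_j=2^jp/(J+1)\le1/4$ for $1\le j\le J$.

\medskip
\emph{Step 1: the prior.} Let $X$ be uniform on $[0,2)$, and draw $\xi$ uniformly in $[0,1)$. For $1\le j\le J$, let $I_j$ be the sibling of the dyadic interval of length $2^{-j}$ that contains $\xi$. These intervals are disjoint, and each is uniform among the dyadic intervals of its length. Define a profile equal to $a_j$ on $I_j$ and to $a_J$ on the rest of $[0,1)$, and repeat it on $[1,2)$. Its mean is $p$. It is unimodal on each half, so its logit has total variation at most $5J$.

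We obtain $\mu$ by perturbing the profile. Cut $I_j$ into $2^k$ dyadic cells. In each pair of sibling cells, choose one uniformly as the \emph{test cell}, and draw fresh fair bits $\sigma,\sigma'\in\{0,1\}$. Set
\[
\mu=a_j(1+\varepsilon\sigma)\ \text{ on the test cell},\qquad\mu=a_j(1+\theta\sigma')\ \text{ on its sibling}.
\]
On $I_j+1$, set $\mu=a_j(1+\varepsilon/2)$. Then $\mu\le1/2$ and $p\le\P(Y=1)\le2p$. The perturbation of the logit takes values in $[0,2\theta]$ and has at most $2M$ jumps. The sum in \textbf{(V)} is thus at most $2^q\{(5J)^q+2M(2\theta)^q\}\le V$.

\medskip
\emph{Step 2: reduction to ranking.} A point $x\in[0,1)$ lies in a test cell of $I_j$ with probability $2^{-j-1}$. Given this event, the covariates and the weights, let $e_j(x)$ be the probability that $\1\{S(x)>S(x+1)\}$ differs from the bit $\sigma$ of that cell. When it does, the monotonicity of $\varphi$ forces the absolute errors at $x$ and $x+1$ to add up to at least $a_j\varepsilon/2$. The average risk is therefore at least
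\begin{equation}\label{eq:rank}
\frac1{4p}\sum_{j=1}^J2^{-j-1}\frac{a_j\varepsilon}2\int_0^1\E e_j(x)\,dx=\frac\varepsilon{16(J+1)}\int_0^1\E\sum_{j=1}^Je_j(x)\,dx.
\end{equation}

Fix $x$, the covariates and the weights, and write $w_i=w_i(x)-w_i(x+1)$. For $0\le j\le J$, let $Q_j$ index the observations in the dyadic interval of length $2^{-j-k}$ that contains $x$. At level $j$, the test cell corresponds to $Q_j$ and its sibling to $Q_{j-1}\setminus Q_j$. Define
\[
G_A(t)=\sum_{i\in A}\max\{-t,\min(w_i,t)\},\qquad\Gamma_j(t)=\sum_{i\in Q_{j-1}}\min(w_i^2/t^2,1).
\]

\medskip
\emph{Step 3: one level.} We claim that if $e_j(x)<1/16$, there is $t_j>0$ such that $h_j:=G_{Q_j}(t_j)$ satisfies
\begin{equation}\label{eq:level}
a_j\Gamma_j(t_j)=K,\qquad t_j<\varepsilon a_jh_j,\qquad|G_{Q_{j-1}\setminus Q_j}(t_j)|\le\frac{3h_j}{16J}.
\end{equation}
Generate the labels as $Y_i=\1\{U_i\le\mu(X_i)\}$, with independent uniform variables $U_i$. Then $S(x)-S(x+1)=Z+\sigma D+\sigma'D'$, where
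\[
D=\sum_{i\in Q_j}w_i\1\{a_j<U_i\le a_j(1+\varepsilon)\},\qquad D'=\sum_{i\in Q_{j-1}\setminus Q_j}w_i\1\{a_j<U_i\le a_j(1+\theta)\},
\]
and $Z$ is the sum of $\sum_{i\in Q_{j-1}}w_i\1\{U_i\le a_j\}$ and an independent term. The triple $(Z,D,D')$ is independent of $(\sigma,\sigma')$. So, with probability greater than $3/4$, the ranking is correct for all four values of $(\sigma,\sigma')$. On this event,
\begin{equation}\label{eq:four}
-D<Z\le0,\qquad|D'|<D.
\end{equation}

More than $K/a_j$ of the weights in $Q_{j-1}$ are nonzero, since otherwise $\P(D\ne0)\le\varepsilon K<3/4$. By continuity there is $t_j>0$ with $a_j\Gamma_j(t_j)=K$. A weight with $|w_i|>t_j$ contributes to $D$ with probability at most $\varepsilon K$. With the weights truncated at $t_j$, the sum $D$ has mean $\varepsilon a_jh_j$ and variance at most $\varepsilon Kt_j^2$. The same applies to $D'$, with $\theta$ in place of $\varepsilon$. By Chebyshev's inequality, the bounds
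\begin{equation}\label{eq:cheb}
|D-\varepsilon a_jh_j|\le t_j,\qquad|D'-\theta a_jG_{Q_{j-1}\setminus Q_j}(t_j)|\le t_j
\end{equation}
fail with probability at most $4\theta K\le1/4$. Hence \eqref{eq:four} and \eqref{eq:cheb} hold together with probability greater than $1/2$.

If $\varepsilon a_jh_j\le t_j$, this gives $\P(-2t_j<Z\le0)>1/2$. But \eqref{eq:esseen} bounds this probability by $2C_E\{2(1-a_j)K\}^{-1/2}\le1/2$. So $t_j<\varepsilon a_jh_j$. Then \eqref{eq:four} and \eqref{eq:cheb} give
\[
\theta a_j|G_{Q_{j-1}\setminus Q_j}(t_j)|\le\varepsilon a_jh_j+2t_j\le3\varepsilon a_jh_j,
\]
which completes the proof of \eqref{eq:level}.

\medskip
\emph{Step 4: all levels.} Suppose that $e_j(x)<1/16$ for every $j$, and let $h=\max_jh_j>0$. Let $j<J$. By \eqref{eq:level} at levels $j$ and $j+1$, at most $K/a_j$ indices of $Q_j$ have $|w_i|>\min(t_j,t_{j+1})$, and $\max(t_j,t_{j+1})\le2\varepsilon a_jh$. Hence
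\begin{equation}\label{eq:trunc}
|G_A(t_j)-G_A(t_{j+1})|\le2K\varepsilon h\le\frac h{16J}\qquad\text{for every }A\subset Q_j.
\end{equation}
Take $A=Q_j$ and use the last bound of \eqref{eq:level} at level $j+1$. This gives $|h_j-h_{j+1}|\le h/(4J)$, so $h_J\ge3h/4$. Now take $A=Q_J$ in \eqref{eq:trunc} and sum over $j$, which gives $G_{Q_J}(t_1)\ge h/2$. With \eqref{eq:level} at level $1$ and the Cauchy--Schwarz inequality,
\[
\frac{t_1}{2\varepsilon a_1}<G_{Q_J}(t_1)\le t_1\sqrt{|Q_J|\,\Gamma_1(t_1)}=t_1\sqrt{|Q_J|K/a_1}.
\]
So $4K\varepsilon^2a_1|Q_J|>1$. However $a_1\E|Q_J|\le2np^2/M$. By Markov's inequality and \eqref{eq:cal}, this event has probability at most $8K\gamma\le1/2$. Therefore $\E\sum_je_j(x)\ge1/32$ for every $x$, and \eqref{eq:rank} is at least $c\theta/J^2$. \qed

\section{Proof of Theorem~\ref{th:logistic}}\label{app:C}

$i)$ Condition \textbf{(D)} is clear. Condition \textbf{(V)} holds with $V=CL^q$ by Section~\ref{sec:frame}; for $d=1$, note that $\eta$ is $\frac12$-H\"older with constant $L$. As $\log n\le\log(np)+L$, Corollary~\ref{cor:upper} applies for large $n$.

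\medskip
$ii)$ Fix a small $\tau>0$. For $\x$ with $x_1\ge3\tau$, put $N_\x=e^{L(x_1-2\tau)}$. Let $E_\x$ be the event that $n_1\le2np$ and that, for every minority point $X_i$, the box spanned by $\x$ and $X_i$ contains at least $N_\x$ majority points. We first show that $\P(E_\x)\to1$.

Let $v=e^{-\tau L}/(np)$. The points $\z\in[0,1]^d$ with $\prod_j|z_j-x_j|\le v$ form a set of volume at most $2^dv(1+\log(1/v))^{d-1}=o(1/(np))$. With probability tending to one, it contains no minority point. For any other $\z$, the box spanned by $\x$ and $\z$ has a part of volume at least $v/L$ on which the first coordinate is within $1/L$ of $x_1$. Since $\P(X\in d\z,\,Y=0)=pe^{Lz_1}d\z$, an observation is a majority point of this box with probability at least $e^{L(x_1-\tau)}/(eLn)$. For large $n$, the expected count among $n-1$ observations exceeds $2N_\x$. Chernoff's inequality and a union bound over $i$ leave a failure probability of at most $ne^{-N_\x/4}\to0$. Hence $\P(E_\x)\to1$.

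Write $s/n=e^{-\alpha L}$. The number $Z$ of subsample draws that fall among $N$ given observations satisfies
\[
\P(Z\le k)\le e^k\,\E e^{-Z}\le e^{k-Ns/(2n)}.
\]
With replacement this is a direct computation. Without replacement, $\E e^{-Z}$ can only be smaller \citep[Theorem~4]{hoeffding63}. A deep learner predicts $0$ unless a minority point is drawn and its box receives at most $k$ majority draws. So on $E_\x$, simultaneously for all $s$ and all deep learners,
\[
\hmu(\x)\le2np\,\min\bigl\{e^{-\alpha L},\ \exp\bigl(k-\tfrac12e^{L(x_1-2\tau-\alpha)}\bigr)\bigr\}.
\]
As $\mu(\x)\ge e^{-Lx_1}/2$, for large $n$ we obtain $\hmu(\x)\le e^{-\tau L/2}\mu(\x)$ whenever $x_1\notin[\alpha-\nu-\tau,\alpha+3\tau]$. This interval has length $\nu+4\tau$ whatever $\alpha$ is, and $P_1$ is uniform. Therefore
\[
\ell(\hmu)\ge(1-e^{-\tau L/2})\Bigl(\int_{\{x_1\ge3\tau\}}\1_{E_\x}\,d\x-\nu-4\tau\Bigr).
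\]
Taking expectations gives $\liminf\Risk(\hmu)\ge1-\nu-7\tau$, and we let $\tau\to0$.

\medskip
$iii)$ Since $s_1\ge1$, we have $s_0\ge p^{-\lambda}-1$, and so $s_0/n_0\ge e^{-L(1+\nu-\lambda+o(1))}$. On $E_\x$, the preceding argument bounds the uncorrected forest by $n\exp\{k-N_\x s_0/(2n_0)\}$. Moreover $g(z)\le\max(1,\kappa)z\le nz$. Hence $\hmu(\x)/\mu(\x)\to0$ on $E_\x$, uniformly over the admissible forests, when $x_1\ge1+\nu-\lambda+4\tau$. This gives $\liminf\Risk(\hmu)\ge\lambda-\nu-4\tau$, and we let $\tau\to0$. \qed

\end{document}
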